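# Beyond second order bounds for location problems in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract** We maximize over a triangle a sum of $n$ functions, each depending on the Euclidean distance to a demand point. Drezner's bound for the "Big Triangle Small Triangle" (BTST) method has error $O(\epsilon^2)$ on triangles of diameter $\epsilon$ that stay away from the demand points. We improve this in two ways. First, suppose that the $i$th function is a difference of two functions whose $p$th derivatives lie in $[0,M_i]$, where $p\ge2$. On every triangle we compute an upper bound within $\frac{4}{p!}(\epsilon/4)^p\sum_i M_i+\tau$ of a feasible value. The arithmetic cost is linear in $n$ and polynomial in $p$ and in the number of digits required by the tolerance $\tau$. The constant is optimal among deterministic rules that use as many evaluations per demand point. Second, for fixed $n$ and functions with bounded first and second derivatives, a randomized algorithm reaches absolute accuracy $\delta$ in $O(\delta^{-1+\gamma})$ expected operations, whereas BTST with Drezner's bound can need order $1/\delta$ triangles. The exponent $\gamma>0$ depends on $n$ and is very small.

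**Keywords** Planar location · Global optimization · Big triangle small triangle · Rate of convergence

## 1 Introduction

Hansen et al. (1981) solved nonconvex planar location problems by branch and bound over squares. Plastria (1992) generalized their method, and Drezner and Suzuki (2004) introduced BTST, which branches on triangles. Drezner (2007) gave a bound for any sum of differences of convex functions of the distances. His main theorem states that, when the second derivatives are bounded, the error on a triangle of diameter $\epsilon$ is $O(\epsilon^2)$.

Blanquero and Carrizosa (2009) obtained better bounds by exploiting monotonicity. Schöbel and Scholz (2010) studied the rates of convergence of the usual bounds. Taylor expansions give any order when the objective is a sufficiently smooth function of the location (Scholz 2012), but this generally fails at a demand point. A second order bound leads to order $1/\delta$ triangles for accuracy $\delta$. The same exponent appears in the recent analysis of cutting planes by Pirani (2026). It is unavoidable for general functions of two variables with bounded second derivatives that are known only through evaluations (Nemirovski and Yudin 1983).

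This paper goes beyond second order in two senses. Theorem 1 gives a bound of any order $p$ for functions with $p$ bounded derivatives *in the distance*. It holds wherever the demand points lie, and Theorem 2 shows that its constant is optimal. Theorem 3 assumes only two derivatives and lowers the exponent of $1/\delta$ when the number of demand points is fixed.

Several ingredients are borrowed. One-sided interpolation of convex functions of higher order is classical (see Wąsowicz 2007). Passing local expansions down a tree of squares comes from the fast multipole method (Greengard and Rokhlin 1987). Lee et al. (2019) combined local expansions with the algorithm of Renegar (1992) to maximize sums of Gaussians. Theorem 3 adapts the coarse evaluation and sampling scheme of Bringmann et al. (2019) for min-plus products. It also needs a fast way to count hypercliques (Lemma 4). Following the work of Alman and Vassilevska Williams (2026), Fischer (2026) announced that the hyperclique hypothesis is false, so we do not claim that lemma as new. We prove the form we need by aggregation in the manner of Pan (1980) and Schönhage (1981), and have not compared the proof with Fischer's.

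Section 2 recalls BTST. The new bounds are constructed in Sect. 3 and the faster algorithm in Sect. 4. Sections 5–7 contain examples, remarks on implementation, and conclusions.

## 2 The big triangle small triangle method

We consider maximization with an absolute tolerance $\delta$.

**Phase 1:** Triangulate the feasible region, with the demand points among the vertices.

**Phase 2:** Compute an upper bound UB and a feasible value in each triangle. Drop the triangles whose UB exceeds the best known value by at most $\delta$.

**Phase 3:** Split a remaining triangle into four at the midpoints of its sides, and treat these as in Phase 2. Repeat until none remains.

Drezner (2007) writes each function of the distance as $\phi_1-\phi_2$ with both parts convex. He replaces $\phi_1$ by its chord and $\phi_2$ by its tangent at the middle of the range of distances. Each distance that then has a negative coefficient is replaced by its tangent plane at the centroid.

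The last step is of second order only away from the demand points. Take one demand point at the origin, $\phi(d)=-d$, and the triangle with vertices $(0,0)$, $(-h,0)$, $(4h,4h)$. The maximum is $0$. The tangent plane is $-(3x+4y)/5$, so $\mathrm{UB}=3h/5$, while $\epsilon=\sqrt{41}\,h$. Each split reproduces this triangle with $h$ halved. The error is therefore of first order, although $\phi''=0$. Thus even the case $p=2$ needs a different bound if it is to hold on all triangles.

## 3 Upper and lower bounds of any order

### 3.1 Notation and preliminary discussion

| Symbol | Meaning |
|---|---|
| $T$, $\epsilon$ | A nondegenerate triangle and its diameter |
| $d_i(X)$ | The distance from $X$ to demand point $i$, for $i=1,\dots,n$ |
| $I_i$, $\ell_i$ | The interval $d_i(T)$ and its length, $0<\ell_i\le\epsilon$ |
| $\phi_i=\phi_{i1}-\phi_{i2}$ | The function of demand point $i$ |
| $F(X)$, $F^*$ | The objective $\sum_i\phi_i(d_i(X))$ and its maximum in $T$ |
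| $\Lambda$ | The sum over $i$ of the Lipschitz constants of $\phi_i$ on $I_i$ |
| $C_j$ | The Chebyshev polynomial of degree $j$ |

Demand points may lie anywhere, including the interior of $T$. We count real arithmetic operations, square roots and comparisons at unit cost, and regard the numbers $\cos(j\pi/p)$ as given.

A function is called *$p$-convex* if its $p$th derivative exists and is nonnegative. If $|\phi^{(p)}|\le K$, then $\phi+Kd^p/p!$ and $Kd^p/p!$ are $p$-convex, and their difference is $\phi$.

We use the following result of Renegar (1992, Theorem 1.1). Whether $m$ polynomial inequalities of degree at most $D$ in two real variables have a common solution can be decided in $(mD)^{O(1)}$ operations.

### 3.2 Bounds on $p$-convex functions

Let $I=[\alpha,\beta]$ have length $\ell$, and put $t=(2d-\alpha-\beta)/\ell$. The polynomials

$$\omega_\pm(d)=2(\ell/4)^p\,[C_p(t)\pm1]$$

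are monic of degree $p$. On $I$ they satisfy

$$\omega_-\le0\le\omega_+,\qquad \omega_+-\omega_-=4(\ell/4)^p. \tag{1}$$

Their zeros are at $t=\cos(j\pi/p)$, $0\le j\le p$, with $j$ even for $\omega_-$ and odd for $\omega_+$. Interior zeros are double and zeros at the endpoints are simple.

Let $\overline g$ and $\underline g$ be the Hermite interpolants of $g$, of degree less than $p$, at the zeros of $\omega_-$ and $\omega_+$ respectively. Each requires $p$ evaluations of $g$ or $g'$. For $p=2$ they are the chord and the tangent of Sect. 2.

**Lemma 1** *If $0\le g_1^{(p)},g_2^{(p)}\le M$ on $I$, then on $I$*

$$0\le(\overline{g_1}-\underline{g_2})-(g_1-g_2)\le\frac{4M}{p!}\Big(\frac\ell4\Big)^p.$$

*Proof* By the remainder formula for Hermite interpolation, the middle expression equals

$$\frac{-g_1^{(p)}(\xi_1)\,\omega_-(d)+g_2^{(p)}(\xi_2)\,\omega_+(d)}{p!}$$

for some $\xi_1,\xi_2\in I$. Apply (1). □

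### 3.3 Maximizing a sum of polynomials of the distances

**Lemma 2** *Given a point $A$, a square of diameter $h_0$, and $\eta>0$, let $q=\lceil\log_2(2+2h_0/\eta)\rceil$. In $q^{O(1)}$ operations, repeated quartering divides the square into $O(q)$ squares and gives on each a polynomial of degree at most $2q$ that is within $\eta$ of the distance to $A$.*

*Proof* Consider a square of diameter $h$ whose center is at distance $\rho$ from $A$. Quarter it if $h>\eta$ and $\rho<3h$. This happens to $O(1)$ squares at each of at most $q$ levels.

On a final square with $h\le\eta$, use the constant $\rho$. On any other final square $\rho\ge3h$. Write the distance as $d=\rho\sqrt{1+u}$, where $u=(d^2-\rho^2)/\rho^2$ is a quadratic polynomial in $X$. Since $|d-\rho|\le h/2$, we have $|u|\le1/2$ and $\rho|u|\le2h$. The nonconstant coefficients of the binomial series have absolute value at most $1/2$. Truncation after $u^q$ therefore leaves an error of at most $\rho|u|2^{-q}\le\eta$. □

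Let $P_i=\sum_{j<p}c_{ij}C_j(t)$ be polynomials, with $t$ the normalized variable of $I_i$. Define

$$G(X)=\sum_iP_i(d_i(X)),\qquad \lambda_i=\frac2{\ell_i}\sum_{j\ge1}8^j|c_{ij}|,\qquad \lambda=\sum_i\lambda_i .$$

For $|t|\le2$ we have $|C_j'(t)|\le j4^{j-1}\le8^j$. Hence $\lambda_i$ is a Lipschitz constant of $P_i$ on the interval concentric with $I_i$ and twice as long. For $j\ge1$, $|c_{ij}|$ is at most the oscillation of $P_i$ on $I_i$, so

$$\lambda_i\le\frac{8^p}{\ell_i}\Big(\max_{I_i}P_i-\min_{I_i}P_i\Big). \tag{2}$$

**Lemma 3** *For $\tau>0$, one can find a number $\mathrm{UB}$ and a point $\hat X\in T$ with*

$$\mathrm{UB}-\tau\le G(\hat X)\le\max_TG\le\mathrm{UB}$$

*in $n\,[p+\log(2+\lambda\epsilon/\tau)]^{O(1)}$ operations.*

*Proof* If $\lambda=0$, then $G$ is constant. Otherwise put $\eta=\tau/(4\lambda)$ and enclose $T$ in a square of side $\epsilon$. Apply Lemma 2 to this square for each demand point.

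On a final square for point $i$, let $D_i$ be the polynomial approximating $d_i$. Set $W_i=P_i(D_i)$ if $\eta\le\ell_i/2$. Otherwise let $W_i$ be the value of $P_i$ at the midpoint of $I_i$. In both cases $|W_i-P_i(d_i)|\le\lambda_i\eta$ on the part of $T$ in that square.

The $n$ trees of squares have the same root, and their union has $O(nq)$ nodes. Store each $W_i$ at its node, and add the stored polynomials from the root downwards. Each leaf $Q$ of the union receives a polynomial $W_Q$ of degree at most $2pq$ with

$$|W_Q-G|\le\tau/4\quad\text{on }Q\cap T.$$

Call $z$ *attainable* if $W_Q(X)\ge z$ for some leaf $Q$ and some $X\in Q\cap T$. Renegar's algorithm tests this in $n(pq)^{O(1)}$ operations. If $T_1$ is a vertex of $T$, then $G(T_1)-\tau/4$ is attainable and $G(T_1)+\lambda\epsilon+\tau/2$ is not. In $O(q)$ bisection steps we find an attainable $z$ for which $z+\tau/4$ is not attainable. Then $\mathrm{UB}=z+\tau/2$ is an upper bound for $G$.

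Fix a leaf $Q$ at which $z$ is attained. Split $T$ as in BTST $q$ times, each time using Renegar's algorithm to keep a triangle that contains a point of $Q$ with $W_Q\ge z$. The last triangle has diameter at most $\eta$. Any vertex $\hat X$ of it satisfies $G(\hat X)\ge z-\tau/4-\lambda\eta=\mathrm{UB}-\tau$. □

### 3.4 The proposed upper bound

Take $P_i=\overline{\phi_{i1}}-\underline{\phi_{i2}}$ on $I_i$, and let UB and $\hat X$ be given by Lemma 3. The lower bound is $F(\hat X)$.

**Theorem 1** *Let $p\ge2$ and $\tau>0$. Suppose that $0\le\phi_{i1}^{(p)},\phi_{i2}^{(p)}\le M_i$ on $I_i$, and put $M=\sum_iM_i$. For every triangle and every position of the demand points, $F(\hat X)\le F^*\le\mathrm{UB}$ and*

$$\mathrm{UB}-F(\hat X)\le\frac4{p!}\sum_iM_i\Big(\frac{\ell_i}4\Big)^p+\tau\le\frac{4M}{p!}\Big(\frac\epsilon4\Big)^p+\tau. \tag{3}$$

*Computing $\mathrm{UB}$ and $\hat X$ takes $p$ evaluations of the value or first derivative of each $\phi_{i1}$ and each $\phi_{i2}$, and*

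$$n\Big[p+\log\Big(2+\frac{\Lambda\epsilon+M\epsilon^p}{\tau}\Big)\Big]^{O(1)}$$

*operations. Neither $M$ nor $\Lambda$ needs to be known. Moreover, $\mathrm{UB}$ exceeds by at most $\tau$ any upper bound that is valid for all $p$-convex functions with the evaluated data.*

*Proof* Let $E=\frac4{p!}\sum_iM_i(\ell_i/4)^p$. Lemma 1 gives $F\le G\le F+E$ on $T$. By Lemma 3, $F^*\le\mathrm{UB}\le G(\hat X)+\tau\le F(\hat X)+E+\tau$.

By Lemma 1, the oscillation of $P_i$ exceeds that of $\phi_i$ by at most $M_i\ell_i^p$. Thus (2) gives $\lambda\epsilon\le8^p(\Lambda\epsilon+M\epsilon^p)$, and the operation count follows from Lemma 3.

Finally, $\overline{\phi_{i1}}$ and $\underline{\phi_{i2}}$ are themselves $p$-convex and reproduce the evaluated data. Their objective is $G$. Every valid bound is therefore at least $\max_TG\ge\mathrm{UB}-\tau$. □

For $p=2$ the evaluations are those of Drezner (2007). The new bound is then never more than $\tau$ above his, and its error is at most $M\epsilon^2/8+\tau$ on all triangles.

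For general $p$, divide $T$ into congruent triangles and take $\tau=\delta/2$. This solves the problem to accuracy $\delta$ in $n[1+(M\epsilon^p/\delta)^{2/p}]$ operations, up to the polylogarithmic factor in Theorem 1.

### 3.5 Optimality of the constant

It suffices to consider one demand point, so we drop the index $i$. A *rule* is a deterministic procedure that makes at most $2p$ measurements and returns an upper bound on $F^*$ that is valid for all $p$-convex $\phi_1,\phi_2$. Each measurement is a linear functional of $\phi_1$ or of $\phi_2$, and may be chosen in the light of earlier results. The bound of Theorem 1 is a rule, and so is Drezner's bound for $p=2$.

**Theorem 2** *For $\phi_1=\phi_2=Md^p/p!$ with $M>0$, every rule satisfies, on every triangle,*

$$\mathrm{UB}-F^*\ge\frac{4M}{p!}\Big(\frac\ell4\Big)^p.$$

*Proof* Here $F^*=0$. One of the two functions is measured at most $p$ times. Some nonzero polynomial $\omega$ of degree at most $p$ is annihilated by those measurements. Adding $c\,\omega$ to that function does not change the output of the rule. It changes $\phi$ to $c\,\theta\omega$, where $\theta=1$ for $\phi_1$ and $\theta=-1$ for $\phi_2$. Hence $\mathrm{UB}\ge\max_I c\,\theta\omega$ for every $c$ that preserves $p$-convexity.

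If $\deg\omega<p$, every $c$ is allowed and $\mathrm{UB}=\infty$. Otherwise make $\omega$ monic, so that every $c\ge-M/p!$ is allowed. Letting $c\to\infty$ shows that either $\mathrm{UB}=\infty$ or $\theta\omega\le0$ on $I$. By Chebyshev's theorem, a monic polynomial of degree $p$ has oscillation at least $4(\ell/4)^p$ on $I$. In the second case, therefore, $\min_I\theta\omega\le-4(\ell/4)^p$. Take $c=-M/p!$. □

A demand point on the extension of the longest side has $\ell=\epsilon$, so both constants in (3) are optimal. Also, $\ell$ is always at least the inradius of the triangle. On the instance of Theorem 2, BTST with any rule must keep splitting until the inradius is $O(\delta^{1/p})$. It then generates $\Omega(\delta^{-2/p})$ triangles, which is $\Omega(1/\delta)$ for Drezner's bound.

## 4 A faster algorithm for twice differentiable functions

We now assume only two derivatives and keep $n$ fixed. The algorithm handles many locations together. It uses the fact that each term of $F$ is nearly constant in one direction.

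### 4.1 Sums of products

Write $[N]=\{1,\dots,N\}$.

**Lemma 4** *For every $k\ge1$ there is $\gamma_k\in(0,1]$ with the following property. Given integer tables $f_1,\dots,f_k$ on $[N]^k$, where $f_j(s)$ does not depend on $s_j$, the sum $\sum_s\prod_jf_j(s)$ can be computed in $O(N^{k-\gamma_k})$ operations.*

*Proof* For $k=1$ the sum is $Nf_1$, and $\gamma_1=1$. Let $k\ge2$. Put $\mu=(2k)^k$, and choose an integer $\nu$ with $\nu^{\gamma_{k-1}}\ge\mu$.

*One block.* Let $\Omega$ be the set of pairs $(i,t)$, where $i\in[\mu]$ and $t=(t_{hj})$ is a $\mu\times(k-1)$ matrix with entries in $[\nu]$. Identify $\Omega$ with the box $[\nu^{\mu-1}]^{k-1}\times[\mu\nu^{k-1}]$ as follows. For $j<k$, coordinate $j$ is column $j$ of $t$ with row $i$ removed. Coordinate $k$ consists of $i$ and row $i$. For fixed $i$, the hypothesis on the tables then says:

- for $j<k$, $f_j(i,t)$ does not depend on $t_{hj}$ when $h\ne i$;
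- $f_k(i,t)$ does not depend on row $i$.

Put $G_j(t)=\sum_if_j(i,t)$. Expand $\prod_{l<k}G_l-\prod_{l<k}f_l$ as a telescoping sum, multiply by $f_k$, and sum over $\Omega$. This gives

$$\sum_{i,t}\prod_{l\le k}f_l=\sum_t\prod_{l\le k}G_l-\sum_{j<k}\ \sum_{i,t}f_k\,(G_j-f_j)\prod_{l<j}f_l\prod_{j<l<k}G_l. \tag{4}$$

Say that the first sum on the right has type $0$, and the others have types $j=1,\dots,k-1$. Each is a sum of products of $k$ tables, of which the $l$th is derived from $f_l$. Type $0$ has $\mu$ times fewer terms than the original sum. In type $j$, *both* $f_k$ and $G_j-f_j=\sum_{i'\ne i}f_j(i',t)$ are independent of $t_{ij}$.

*Many blocks.* Let $Y=(2k\mu\nu)^r$. Identify $\Omega^r\times[Y]^k$ with a $k$-dimensional box by collecting the $j$th coordinates of all its factors. The sides are at most $B^r$ for a constant $B>1$. Take $r=\lfloor\log_BN\rfloor$ and cover $[N]^k$ by disjoint boxes of this shape, extending the tables by zero. Their total volume is at most $(2N)^k$.

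Consider one box, of volume $V$, and write $y\in[Y]^k$ for its last factor. Apply (4) to each of the $r$ blocks in turn. The transformation in one block only adds table entries that agree in all other variables, so it preserves all independence properties in those variables. We obtain $k^r$ signed sums, each with one type for each block. We show that each costs $V(2k)^{-r}$ operations, up to a factor polynomial in $r$.

Each new table entry is a sum of at most $\mu^r$ original entries, and the $l$th table is independent of $y_l$. Writing down the tables thus costs $O(\mu^rV/Y)$, which is within the bound. Some type occurs in at least $r'=\lceil r/k\rceil$ blocks. If it is type $0$, direct summation costs $O(V\mu^{-r'})$, which is also within the bound.

Suppose that it is type $j\ge1$. Fix all the indices $i$. Combine the variables $t_{ij}$ of $r'$ blocks of type $j$ into one variable $w$ with $N'=\nu^{r'}$ values. Fix all other variables except the $y_l$ with $l\notin\{j,k\}$, and divide the range of each of these into intervals of length $N'$. This partitions the sum into cubes of dimension $k-1$ and side $N'$.

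On each cube, the product of tables $j$ and $k$ is a single table independent of $w$. Every other table $l$ is independent of $y_l$. By induction, the total cost is $O(VN'^{-\gamma_{k-1}})=O(V(2k)^{-r})$.

The whole computation costs $N^k2^{-r}r^{O(1)}$ operations. We may take $\gamma_k=1/(2\log_2B)$. □

### 4.2 Covering a set by random corners

For $s,\sigma\in[N]^k$ and $J\subseteq[k]$, let $s^J$ be $s$ with its coordinates in $J$ replaced by those of $\sigma$. Given $Z\subseteq[N]^k$, define

$$Z_\sigma=\{s:\ s^J\in Z\text{ for all }J\ne\emptyset\}.$$

**Lemma 5** *Let $0<\rho<1$. Choose at least $\rho^{-2^k-1}$ independent uniform points $\sigma$. The expected number of points of $Z$ that lie in none of the sets $Z_\sigma$ is at most $2\rho N^k$.*

*Proof* Let $Z'$ consist of those $s\in Z$ with $\Pr_\sigma(s\in Z_\sigma)<\rho^{2^k}$, and let $\alpha=|Z'|/N^k$. For independent uniform $s$ and $\sigma$, let $A_j$ be the probability that $s^J\in Z'$ for all $J\subseteq[j]$. Thus $A_0=\alpha$.

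Conditionally on all variables except $s_j$ and $\sigma_j$, this event is the intersection of two independent, equally likely events. The Cauchy–Schwarz inequality gives $A_j\ge A_{j-1}^2$. Therefore $\alpha^{2^k}\le A_k\le\alpha\rho^{2^k}$, and $\alpha\le\rho$.

A point of $Z\setminus Z'$ is missed by all the samples with probability at most $e^{-1/\rho}\le\rho$. □

### 4.3 The proposed algorithm

Any instance with bounded second derivatives can be scaled to meet the following hypotheses.

**Theorem 3** *For every $n$ there is $\gamma>0$ with the following property. Suppose that $\epsilon\le1$ and that $|\phi_i'|,|\phi_i''|\le1$ on $I_i$ for all $i$. For $0<\delta<1$, a randomized algorithm always returns $\hat X\in T$ with $F^*-F(\hat X)\le\delta$. Its expected number of operations and evaluations of $\phi_i,\phi_i'$ is $O(\delta^{-1+\gamma})$. The implied constant depends only on $n$.*

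*Proof* All constants below depend only on $n$. It suffices to reach error $O(\delta)$ for small $\delta$. Put $k=\max\{n,3\}$ and, for an integer $m$,

$$\rho=m^{-3},\quad b=\rho^{-2^k-1},\quad N=\big\lceil b^{(2k+2)/\gamma_k}\big\rceil,\quad h=\sqrt{\delta/m},\quad a=bh,\quad R=aN^k.$$

The ratio $R/\sqrt\delta$ is at least $1$ and at most a fixed power of $m$. We can thus fix $0<\gamma\le1/20$ so that $m=\lfloor\delta^{-\gamma}\rfloor$ gives $R\le\delta^{2/5}$. For small $\delta$,

$$R\le m^{-2},\qquad 10R\le1/m,\qquad R^3m^2\le\delta. \tag{5}$$

**Phase 1: Irregular squares.** Cover $T$ by $O(R^{-2})$ grid squares of side $R$ that meet it. A square with center $X_0$ is *regular* if the disk of radius $5R$ about $X_0$ lies in $T$ and $d_i(X_0)\ge1/m$ for all $i$. On this disk the Hessian of $F$ has norm at most $H=3nm$.

The other squares have total area $O(R+m^{-2})=O(m^{-2})$. Cover their intersection with $T$ by $O(m^{-2}/\delta)$ triangles of diameter $O(\sqrt\delta)$ contained in $T$. Apply Theorem 1 to each, with $p=2$, $\tau=\delta$, $\phi_{i1}=\phi_i+d^2/2$ and $\phi_{i2}=d^2/2$. If one of them contains a maximizer, this gives a point with error $O(\delta)$.

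**Phase 2: A coarse net.** Consider a regular square. For $j\le n$, let $u_j$ be the unit vector from demand point $j$ towards $X_0$. For $n<j\le k$, let $u_j$ be any unit vector. Let $v_j$ be a unit vector perpendicular to $u_j$. Define

$$X(s,t)=X_0+\sum_{j=1}^kaN^{j-1}(s_jv_j+t_ju_j),\qquad s,t\in\{-N,\dots,N\}^k.$$

These points lie within $3R$ of $X_0$. Every point of the square is within $a$ of one of them. Indeed, a vector of length at most $aN^j$ can be rounded in the basis $v_j,u_j$ with step $aN^{j-1}$, leaving a remainder of length at most $aN^{j-1}$. Do this for $j=k,\dots,1$.

An *offset* is a vector $z\in h\mathbb Z^2$ with $|z|\le2a$. There are $O(b^2)$ offsets, and all points $X(s,t)+z$ lie in the disk of radius $5R$.

Evaluate $F$ at the points $X(s,t)$ of all regular squares, and let $F_0$ be the best value found so far. For each regular square and each $t$, define

$$Z=\{s:\ F(X(s,t))\ge F_0-Ha^2\}.$$

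If a maximizer $X^*$ lies in a regular square, then $\nabla F(X^*)=0$. Choose $X(s,t)$ within $a$ of $X^*$, and then an offset with $X(s,t)+z$ within $h$ of $X^*$. We have $F(X(s,t))\ge F^*-Ha^2/2$, and hence

$$s\in Z,\qquad F(X(s,t)+z)\ge F^*-Hh^2/2=F^*-O(\delta). \tag{6}$$

Since $Ha^2=3nb^2\delta$, Phases 1 and 2 give $F^*-F_0=O(b^2\delta)$ wherever the maximizer lies.

Now take any $s\in Z$, any offset $z$, and $X=X(s,t)$. The Hessian bound and $F(X-z)\le F^*$ give

$$F^*\ge F(X+z)\ge2F(X)-F^*-4Ha^2.$$

Consequently the integers

$$c_z(s)=\Big\lfloor\frac{F(X(s,t)+z)-F_0}{\delta}\Big\rfloor\quad\text{satisfy}\quad|c_z(s)|=O(b^2)\ \text{ for }s\in Z. \tag{7}$$

**An estimate from the corners.** Let $|Y|\le5R$ and $j\le n$. Put $d_0=d_j(X_0)$, $y_1=u_j\cdot Y$ and $y_2=v_j\cdot Y$. The distance $d=d_j(X_0+Y)$ satisfies

$$d-(d_0+y_1)=\frac{y_2^2}{d+d_0+y_1}=\frac{y_2^2}{2d_0}+O(R^3m^2).$$

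Between $d_0+y_1$ and $d$ we have $\phi_j'=\phi_j'(d_0)+O(R)$. By the mean value theorem and (5),

$$\phi_j(d)=\phi_j(d_0+y_1)+\phi_j'(d_0)\frac{y_2^2}{2d_0}+O(\delta).$$

Substitute $Y=X(s,t)+z-X_0$, with $t$ and $z$ fixed. The first term does not depend on $s_j$. The second is a quadratic polynomial in $s$, and each of its monomials omits a coordinate because $k\ge3$.

If a function $g$ omits a coordinate, then $\sum_{J\subseteq[k]}(-1)^{|J|}g(s^J)=0$. It follows that, for all $s$ and $\sigma$,

$$F(X(s,t)+z)=F_0+\delta\,\Phi(s)+O(\delta),\qquad\Phi(s)=\sum_{J\ne\emptyset}(-1)^{|J|+1}c_z(s^J). \tag{8}$$

**Phase 3: Refinement.** Put $V=(2N+1)^k$. For each regular square and each $t$, choose $b$ independent uniform points $\sigma\in\{-N,\dots,N\}^k$. Find the points of $Z$ that lie in no $Z_\sigma$, at cost $O(bV)$. For each such $s$, evaluate $F(X(s,t)+z)$ for all offsets. By Lemma 5, the expected cost is $O(\rho b^2V)$.

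Next, for each chosen $\sigma$ and each offset $z$, compute the maximum of $\Phi$ on $Z_\sigma$, if this set is nonempty. To do so, group the nonempty sets $J$ by their smallest element $j$. This writes $\Phi=w_1+\dots+w_k$, with $w_j$ independent of $s_j$. It also expresses membership in $Z_\sigma$ as $k$ conditions, the $j$th being independent of $s_j$. Where the $j$th condition holds, (7) shows that $w_j$ is an integer of size $O(b^2)$.

There are thus $O(b^{2k})$ possible vectors $(w_1,\dots,w_k)$. For each, let $f_j$ indicate that the $j$th condition holds and that $w_j$ has the prescribed value. Lemma 4 counts the points of $Z_\sigma$ that realize this vector. The tables have only $O(V/N)$ entries, and the rounding in (7) takes $O(\log b)$ comparisons. Over all $\sigma$ and $z$, the cost is

$$O\big(b\cdot b^2\cdot b^{2k}\,VN^{-\gamma_k}\big)=O(bV).$$

Finally, select the square and the values $t,\sigma,z$ that gave the largest maximum of $\Phi$. Evaluate $F$ at its $V$ points $X(s,t)+z$. Return the best point evaluated in any phase.

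**Accuracy.** By Phase 1, we may assume that a maximizer lies in a regular square. Consider the point in (6). If $s$ lies in none of the chosen sets $Z_\sigma$, this point was evaluated. Otherwise (8) shows that the largest estimate $F_0+\delta\Phi$ is at least $F^*-O(\delta)$. A point attaining that estimate was evaluated in the last step, and by (8) its value is at least $F^*-O(\delta)$. This holds for every outcome of the sampling.

**Running time.** Since $b\ge1/\rho$, each pair of a square and a vector $t$ costs $O(\rho b^2V)$ in expectation. There are $O(V/R^2)$ pairs, and $V^2=O(N^{2k})$. The total is

$$O\Big(\frac{\rho b^2N^{2k}}{R^2}\Big)=O\Big(\frac\rho{h^2}\Big)=O\Big(\frac1{m^2\delta}\Big).$$

Phase 1 costs the same, times a power of $\log(1/\delta)$. As $m=\lfloor\delta^{-\gamma}\rfloor$, the sum is $O(\delta^{-1+\gamma})$. □

## 5 Examples

The following problems are among those treated by Drezner (2007).

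### 5.1 Unserviced demand

The functions $e^{-d}$ and $1/(1+d)$ are $p$-convex for every even $p$. The decomposition $\phi_1=\phi$, $\phi_2=0$ therefore serves for all even orders. For $e^{-d}$ we may take $M_i=1$. With $p=12$, the gap (3) is below $4\cdot10^{-14}n+\tau$ on any triangle in the unit square, before any split.

### 5.2 Obnoxious facility location

To minimize $\sum_iw_i/d_i^2$ with $w_i>0$, take $\phi_{i1}=0$ and $\phi_{i2}=w_i/d^2$. Theorem 1 applies for every even $p$ on triangles that contain no demand point, with $M_i=(p+1)!\,w_i/(\min I_i)^{p+2}$.

### 5.3 Huff competitive location

Let $\phi(d)=b/(1+hd^2)$ with $b,h>0$. Drezner (2007) adds $bhd^2$ to make this convex, and reports large errors when $h$ is large. With $\beta=h^{-1/2}$,

$$\phi(d)+\frac{b\beta}d=b\beta\int_0^\infty e^{-td}(1+\sin\beta t)\,dt.$$

Thus $\phi_1=\phi+b\beta/d$ and $\phi_2=b\beta/d$ are $p$-convex on $d>0$ for every even $p$. The added term decreases as $h$ grows. On a triangle containing the demand point, the decomposition of Sect. 3.1 can be used instead.

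## 6 Implementation

For any $p$, Theorem 1 calls only the four routines $\phi_1,\phi_2,\phi_1',\phi_2'$ that Drezner's method already uses. Its arithmetic overhead is larger, mainly because of the polynomial subproblems in Lemma 3. Our operation counts assume exact real arithmetic, and we have made no computational experiments.

Theorem 3 is an asymptotic result. Its constants are far too large for practical use, and it gives no gain in the exponent that is uniform in $n$. Functions with a kink in the range of distances, such as gradual covering, do not satisfy the hypotheses of Theorems 1 and 3.

## 7 Conclusions

When the functions of the distance have $p$ bounded derivatives, there is a bound of order $p$ on every triangle, including those at the demand points. Up to the tolerance $\tau$, it is the best bound that its evaluations permit, and its constant is optimal for that number of evaluations. With two bounded derivatives and a fixed number of demand points, the cost $1/\delta$ of second order bounds can be improved by a power of $\delta$. It would be of interest to find a practical algorithm with this property.
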